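# Unavoidable Fixed Points of Fully Symmetric Learning Rules for Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known fully symmetric learning rules for principal component analysis have undesired fixed points in which eigenvectors are mixed. We determine which fixed points can be removed and how many have to remain. We consider $m$ orthonormal weight vectors in $\mathbb R^n$ and a covariance matrix with distinct eigenvalues. For rules that respect permutations of the units, sign changes of the units, and orthogonal changes of the input coordinates, the unavoidable fixed points are exactly the blockwise Sylvester–Hadamard mixtures of eigenvectors. Up to order and signs, there are $\binom nm m!\,2^{m-O(\log^3 m)}$ of them. Conversely, we construct an objective function with these symmetries whose critical points are nondegenerate, whose only local maxima are the principal eigenvectors, and which attains this count up to a factor $e^{O(m)}$. For objective functions with nondegenerate critical points, we also determine the minimal count under fewer symmetries. For $m=n$ and up to factors $e^{O(m)}$, it is $m!$ without the sign symmetry, $(m!)^{1/2}$ without the coordinate symmetry, and $(m!)^{1/4}$ under permutation symmetry alone.

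## 1 Introduction

Learning rules for principal component analysis (PCA) with a distinct weight factor in each unit have a simple fixed-point structure: every orthonormal fixed point consists of eigenvectors (Brockett, 1991; Xu, 1993). Möller (2020a) introduced fully symmetric rules, in which all units are identical, and found that they have further fixed points where eigenvectors are mixed. Möller (2020b) added a penalty term which was expected to move or remove these points. Convergence became faster, but every fixed point survived. This raises the question whether a better objective function would succeed, and if not, how simple a fully symmetric rule can be.

We answer both questions for rules on the Stiefel manifold. Theorem 1 lists the points which are fixed by every rule with the symmetries of Möller's rules. Their number is factorial in the number $m$ of units. Theorem 2 shows that this count is the true minimum up to a factor $e^{O(m)}$. For objective functions with nondegenerate critical points, it also shows that the minimum stays superexponential when the sign symmetry or the coordinate symmetry is given up (or both, if $m=n$), and it gives the exact power of $m!$ in each case.

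The idea that symmetry can force critical points goes back to Michel (1971) and Palais (1979). Ayzenberg and Sorokin (2022) study topological obstructions to diagonalization algorithms which preserve a sparsity pattern. The closest work on counting concerns the manifold of unordered $m$-tuples of orthogonal lines in $\mathbb R^m$. Blagojević and Karasev (2012) and Weber and Wojciechowski (2016) obtain the lower bound $m(m-1)/2+1$ for the number of critical points, and the latter authors give an exponential bound in the nondegenerate case. Guerra, Jana and Maiti (2023) compute the mod 2 cohomology for $m\le5$, and Guerra and Jana (2023) give the stable cohomology and a procedure for general $m$. Theorem 2(c) determines the minimal number of nondegenerate critical points on this manifold up to a factor $e^{O(m)}$.

Section 2 fixes the notation, and section 3 defines the symmetries. The unavoidable fixed points are classified in section 4. Section 5 states the minimal counts and proves the lower bounds, and section 6 constructs the matching objective functions. We end with a discussion (section 7) and conclusions (section 8). Three lemmata are proved in the appendices.

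## 2 Notation

We assume $2\le m\le n$.

| Symbol | Meaning |
|---|---|
| $C=V\Lambda V^T$ | $n\times n$ covariance matrix with distinct, descending eigenvalues |
| $\mathrm{St}$ | Stiefel manifold of $n\times m$ matrices $W$ with $W^TW=I_m$ |
| $A=V^TW$ | projection of the weight matrix onto the eigenvectors |
| $\mathcal D_n$ | group of $n\times n$ diagonal sign matrices $\Xi$ |
| $\mathcal S_m$, $\mathcal B_m$ | groups of $m\times m$ permutation and signed permutation matrices |
| $H_k$ | Sylvester–Hadamard matrix $2^{-k/2}\big((-1)^{\langle\xi,\eta\rangle}\big)_{\xi,\eta\in\mathbb F_2^k}$, with $H_0=(1)$ |
| $e^{O(m)}$ | a factor between $K^{-m}$ and $K^m$, for an absolute constant $K$ |

A *Morse function* is a smooth function whose critical points are all nondegenerate. A *Morse–Bott function* has critical submanifolds with a nondegenerate Hessian in the normal directions.

## 3 Symmetries of Learning Rules

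A learning rule is an equation $\tau\dot W=F(W,C)$, where $F$ is tangent to $\mathrm{St}$, that is, $W^TF+F^TW=0$. We do not assume that $F$ is continuous or a gradient. A fixed point is a zero of $F$. We consider three symmetries:

- **(P)** *Fully symmetric:* $F(WP,C)=F(W,C)P$ for all $P\in\mathcal S_m$.
- **(S)** *Sign-symmetric:* the same equation holds for all $P\in\mathcal D_m$.
- **(O)** *Coordinate-free:* $F(QW,QCQ^T)=QF(W,C)$ for all $Q\in O(n)$.

The rule "M2S" of Möller (2020b),
$$
\tau\dot W=CWD'_\alpha-WD'_\alpha W^TCW,\qquad D'_\alpha=(1+\alpha)\operatorname{dg}\{W^TCW\}-\alpha W^TCW,
$$
has all three symmetries. Here $\operatorname{dg}$ denotes the diagonal part, and $\alpha=0$ gives the earlier rule "N2S".

For an objective function $J(W,C)$, the same labels denote invariance under the respective transformations. Its gradient rule on $\mathrm{St}$ then has the corresponding symmetries. We count fixed points in *classes*: up to the order of the columns, and also up to their signs when (S) is assumed.

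We call $W$ *desired* if its columns are the $m$ principal eigenvectors, in any order and with any signs. We call $J$ *admissible* at $C$ if $J(\cdot,C)$ is a Morse function on $\mathrm{St}$ and all its local maxima are desired. By the stable manifold theorem, its gradient rule then converges to a desired point from almost every starting point in $\mathrm{St}$.

Since $\Xi\Lambda\Xi=\Lambda$, symmetry (O) implies that $G(A)=V^TF(VA,C)$ and $f(A)=J(VA,C)$ satisfy
$$
G(\Xi A)=\Xi G(A),\qquad f(\Xi A)=f(A)\qquad(\Xi\in\mathcal D_n).\tag{1}
$$
Conversely, every smooth $f$ satisfying (1) defines a coordinate-free objective function $J(W,C)=f(V^TW)$. It does not depend on the signs of the eigenvectors, and it is smooth in $C$ as long as the eigenvalues are distinct.

## 4 Unavoidable Fixed Points

We call $A$ a *Walsh frame* if
$$
A=P_1\begin{pmatrix}\operatorname{blkdiag}\{H_{k_1},\dots,H_{k_r}\}\\0\end{pmatrix}P_2,\qquad P_1\in\mathcal B_n,\quad P_2\in\mathcal B_m,\quad \sum_l2^{k_l}=m.
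$$
If all $k_l$ are zero, then $W=VA$ consists of eigenvectors. Otherwise, some group of $2^k>1$ units mixes $2^k$ eigenvectors with equal absolute weights.

**Theorem 1.** *A matrix $W\in\mathrm{St}$ is a fixed point of every rule with symmetries (P), (S), (O) if and only if $V^TW$ is a Walsh frame. There are $\binom nm h_m$ classes of such points, where*
$$
\sum_{m\ge0}h_m\frac{x^m}{m!}=\exp\sum_{k\ge0}\frac{(2x)^{2^k}}{2^{2k+1}\,|GL_k(\mathbb F_2)|}.\tag{2}
$$
*With $L=1+\log_2m$, we have $2^{m-L^3}m!\le h_m\le2^{m+1}m!$.*

### 4.1 Walsh Frames Are Fixed Points

For $A\in\mathrm{St}$, we define the group
$$
E=\{\Xi\in\mathcal D_n:\ \Xi A=AP_\Xi\text{ for some }P_\Xi\in\mathcal B_m\}.
$$
Row $i$ defines a character $\chi_i(\Xi)=\Xi_{ii}$ of $E$.

Let $A$ be a Walsh frame. Multiplying the rows $\xi$ of one block by $\pm(-1)^{\langle\xi,\eta\rangle}$, with a fixed sign and a fixed $\eta$, permutes the columns up to sign. These matrices therefore belong to $E$, and so do the sign changes of zero rows. It follows that the characters $\chi_i$ are pairwise different.

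From (1), (P), and (S) we obtain, for $\Xi\in E$,
$$
\Xi\,G(A)A^T\,\Xi=G(\Xi A)(\Xi A)^T=G(A)P_\Xi P_\Xi^TA^T=G(A)A^T.
$$
Since the characters differ, $\Delta=G(A)A^T$ is diagonal, and
$$
G(A)=\Delta A.\tag{3}
$$
Tangency gives $A^T\Delta A=0$. The projector $AA^T$ is diagonal and thus commutes with $\Delta$. Hence $G(A)=\Delta AA^TA=AA^T\Delta A=0$.

### 4.2 All Other Fixed Points Can Be Removed

Now let $A\in\mathrm{St}$ be arbitrary. We distinguish two cases.

*Case 1: some nonzero row $i$ has $\chi_i=\chi_j$ for an index $j\ne i$.* Then $T=(e_ie_j^T-e_je_i^T)A$ is a nonzero tangent vector at $A$, and $\Xi T=TP_\Xi$ for all $\Xi\in E$. Choose a smooth function $g$ with $dg(A)[T]=1$ which vanishes near the other points of the finite set $\mathcal D_nA\mathcal B_m$. The function
$$
f(A')=\sum_{\Xi\in\mathcal D_n}\sum_{P\in\mathcal B_m}g(\Xi A'P^{-1})\tag{4}
$$
has all three symmetries, and $df(A)[T]=|E|$. Its gradient rule does not fix $A$.

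*Case 2: no nonzero row shares its character with another row.* We show that $A$ is a Walsh frame. Take a column $a$, let $E_0\subset E$ be the stabilizer of the line through $a$, and write $q=|E/E_0|=2^k$. Up to signs, the orbit $Ea$ consists of $q$ columns of $A$. Their span is $E$-invariant. Since the characters of the nonzero rows are distinct, it is a coordinate subspace $\mathbb R^I$ with $|I|=q$.

These $q$ columns form an orthonormal basis of $\mathbb R^I$, and their entries agree up to signs. Therefore $a_i^2=1/q$ for $i\in I$. Since $a$ is an eigenvector of each element of $E_0$, the characters $\chi_i$ with $i\in I$ agree on $E_0$. For fixed $i_0\in I$, the quotients $\chi_i/\chi_{i_0}$ thus run through all $q$ characters of $E/E_0\cong\mathbb F_2^k$. Up to row and column signs, the block is the normalized character table $H_k$. Different orbits span orthogonal coordinate subspaces, so $A$ is a Walsh frame.

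### 4.3 Number of Walsh Frames

Consider a single block on $q=2^k$ given rows. Its columns and their negatives, scaled by $\sqrt q$, form a coset of a subgroup of $\{\pm1\}^q$. This subgroup is a permuted copy of the group of the $2^{k+1}$ functions $(-1)^\ell$ with $\ell$ affine on $\mathbb F_2^k$. Every coset of every copy gives exactly one class.

A permutation of $\mathbb F_2^k$ preserves the set of affine functions if and only if it is affine. So there are $q!/(2^k|GL_k(\mathbb F_2)|)$ copies, each with $2^{q-k-1}$ cosets. A class of Walsh frames consists of a choice of $m$ rows, a partition of these rows, and one block on each part. The exponential formula for set partitions gives (2).

At $x=1/2$, the right side of (2) is at most $e^{2/3}<2$, which gives the upper bound. For the lower bound, we keep only the partitions whose block sizes are given by the binary expansion of $m$. They have at most $L$ blocks, and each denominator in (2) is at most $2^{(k+1)^2}\le2^{L^2}$. This completes the proof of Theorem 1. ∎

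The first values are:

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 16 |
|---|---|---|---|---|---|---|---|---|
| $h_m$ | 2 | 4 | 12 | 36 | 136 | 512 | 2784 | $>10^{11}$ |

For the sizes $n=10$, $m=4$ simulated by Möller (2020b), there are 2520 unavoidable classes. Twelve of them span the principal subspace, and only one of these is desired.

## 5 Minimal Number of Fixed Points

**Theorem 2.** *Fix $C$. Let $N$ be the smallest number of classes of critical points of an objective function which is admissible at $C$ and has the listed symmetries. Then:*

| | Symmetries | Range | $N$ |
|---|---|---|---|
| (a) | (P), (S), (O) | $m\le n$ | $\binom nm\,m!\;e^{O(m)}$ |
| (b) | (P), (O) | $m\le n$ | $\binom nm\,m!\;e^{O(m)}$ |
| (c) | (P), (S) | $m\le n$ | $\binom nm\,(m!)^{1/2}\,e^{O(m)}$ |
| (d) | (P) | $m=n$ | $(m!)^{1/4}\,e^{O(m)}$ |

*In (a) and (b), a single objective function attains the upper bound for all $C$ with distinct eigenvalues. On any compact set of such matrices, it can be chosen as a polynomial in $W$ and $C$.*

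We prove the lower bounds here and the upper bounds in section 6.

### 5.1 Lower Bounds for Coordinate-Free Objective Functions

Case (a) follows from Theorem 1.

For case (b), let $m=2^{k_1}+\dots+2^{k_r}$ be the binary expansion. Choose a set $I$ of $m$ rows, and let $I_0$ consist of its first $r$ elements. We form $A$ from the rows of $\operatorname{blkdiag}\{H_{k_l}\}$ as follows. The row $\xi=0$ of block $l$ goes to the $l$-th position of $I_0$. The other rows are placed in $I\setminus I_0$ in one of $(m-r)!$ ways. The rows outside $I$ are zero.

Let $E'$ be generated by the multiplications with $(-1)^{\langle\xi,\eta\rangle}$ on single blocks and by the sign changes of rows outside $I$. For $\Xi\in E'$ we have $\Xi A=AP_\Xi$ with $P_\Xi\in\mathcal S_m$. The set
$$
M_A=\{A'\in\mathrm{St}:\ \Xi A'=A'P_\Xi\text{ for all }\Xi\in E'\}
$$
is the fixed set of a finite group of isometries which preserve $f$. It is a nonempty closed submanifold, and the gradient of $f$ is tangent to it. A maximum $A'$ of $f$ on $M_A$ is therefore a critical point on $\mathrm{St}$.

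As in section 4.1, $A'A^T$ commutes with $E'$, and no row outside $I_0$ shares its character with another row. Thus every row of $A'=(A'A^T)A$ outside $I_0$ is a multiple of the same row of $A$. In particular, the rows outside $I$ vanish, so the rows in $I$ are unit vectors. Hence $A'$ determines $I$, and it determines the rows of $A$ in $I\setminus I_0$ up to signs.

If two placements lead to the same class, they are related by a column permutation which permutes these rows up to signs. The blocks have different sizes, so such a permutation preserves each block and is affine on it. There are at most $2^{L^3}$ such permutations. We obtain at least $\binom nm(m-r)!\,2^{-L^3}$ classes with $r\le L$, which proves the lower bound in (b).

### 5.2 Lower Bounds for General Objective Functions

Let an elementary abelian 2-group $E$ act smoothly on a closed manifold $X$ with fixed set $X^E$. The Morse inequalities and the inequality of Floyd (1952) show that every Morse function on $X$, invariant or not, satisfies
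$$
\#\{\text{critical points}\}\ \ge\ \dim H_*(X;\mathbb F_2)\ \ge\ \dim H_*(X^E;\mathbb F_2).\tag{5}
$$
The right side is at least the number of components of $X^E$.

Case (c) is a direct application with $X=\mathrm{St}/\mathcal B_m$ and $E=\mathcal D_n$. By case 2 of section 4.2, $X^E$ consists of Walsh frames and is finite. It contains all Walsh frames with blocks of size at most two. There are at least $\binom nm m!/(2^{\lfloor m/2\rfloor}\lfloor m/2\rfloor!)=\binom nm(m!)^{1/2}e^{O(m)}$ of these.

For case (d), we take $X=O(m)/\mathcal S_m$ and find a suitable action by counting. We may assume $m\ge4$. Let $E=\mathbb F_2^k$ with $m\le2^k<2m$, and put $r=\lfloor m/4\rfloor$. The group $E$ has $s=(2^k-1)(2^k-2)/6\ge m^2/16$ subgroups of index four. Taking $r$ orbits of size four and $m-4r$ fixed elements gives at least $s^r/r!\ge(m/16)^r$ nonisomorphic $E$-sets of size $m$.

An orthogonal representation of $E$ on $\mathbb R^m$ is determined by the multiplicities of the $2^k$ characters, so there are at most $2^{m+2^k}\le8^m$ of them up to equivalence. Hence one representation permutes orthonormal bases of at least $8^{-m}(m/16)^r$ different isomorphism types. These bases are points of $X^E$. The isomorphism type is locally constant on $X^E$, since the permutation matrices depend continuously on the basis. Now (5) gives the lower bound $(m!)^{1/4}e^{O(m)}$.

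## 6 Objective Functions with Few Fixed Points

### 6.1 Reduction to the Square Case

We use a standard perturbation of Morse–Bott functions.

**Lemma 1.** *Let a finite group act on a closed manifold. Let $f$ be an invariant Morse–Bott function, and let $g$ be an invariant Morse function on its critical set. Then there is an invariant Morse function whose critical points are exactly those of $g$. Such a point is a local maximum if and only if it is one for both $f$ and $g$.*

*Proof.* Extend $g$ to an invariant tubular neighborhood so that it is constant on the normal fibers, and cut it off invariantly. Consider $f+\varepsilon g$ for small $\varepsilon>0$. Near the critical set, its derivative along the fibers is that of $f$ and vanishes only on this set. Farther away, $df$ is bounded away from zero. At a critical point of $g$, the Hessian is the direct sum of the normal Hessian of $f$ and $\varepsilon$ times the Hessian of $g$. ∎

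The function $\operatorname{tr}\{A^T\operatorname{diag}(n,\dots,1)A\}$ on $\mathrm{St}$ is the pullback of the standard Morse function on the Grassmann manifold. Its critical set consists of $\binom nm$ copies of $O(m)$, one for each coordinate subspace. Only the copy on the first $m$ rows is locally maximal. By Lemma 1, it suffices to treat $n=m$ in (a) and (c), and the count is then multiplied by $\binom nm$. The upper bound in (b) follows from (a), since each class splits into $2^m$ classes when signs are distinguished.

### 6.2 Construction of a Coordinate-Free Objective Function

We construct the function one row of $A\in O(m)$ at a time. Let $Y_j$ be the manifold of ordered $j$-tuples of orthogonal lines in $\mathbb R^m$, which represent the first $j$ rows up to signs. The group $\mathcal B_m$ acts on $Y_j$. The manifold $Y_0$ is a point, and $Y_m=\mathcal D_m\backslash O(m)$. The fiber of $Y_{j+1}\to Y_j$ over $y$ is the projective space $\mathbb P(U)$, where $U$ is the orthogonal complement of the lines in $y$.

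Suppose that we have an invariant Morse function on $Y_j$. Its pullback to $Y_{j+1}$ is Morse–Bott. For one point $y$ in each critical orbit, we specify below a Morse function on $\mathbb P(U)$ which is invariant under the stabilizer $\Gamma\subset\mathcal B_m$ of $y$. Lemma 1 then gives an invariant Morse function on $Y_{j+1}$.

We represent $y$ by a $j\times m$ matrix with orthonormal rows. Let $Z$ be the set of indices of its zero columns; for $j=0$, this is the set of all indices. We divide the other indices into *cells*, where two indices share a cell if their columns agree up to sign. By moving $y$ within its orbit, we may assume that the columns in each cell are equal.

The group $\Gamma$ acts on each row by a sign. The kernel $\Gamma_0$ of this action is generated by the signed permutations of $Z$ and the permutations within cells. The quotient $\Gamma/\Gamma_0$ is an elementary abelian 2-group. Every element of $\Gamma$ maps each cell onto a cell, with one common sign on that cell. Consequently, $\Gamma$ acts on each orbit $\mathcal O$ of cells through a simply transitive group $\mathbb F_2^k$.

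We obtain the $\Gamma$-invariant orthogonal decomposition
$$
U=\mathbb R^Z\oplus U_0\oplus\bigoplus_{\mathcal O}U_{\mathcal O}.\tag{6}
$$
Here $U_{\mathcal O}$ consists of the vectors which are supported on the cells of $\mathcal O$ and sum to zero on each cell. The space $U_0$ consists of the vectors in $U$ which vanish on $Z$ and are constant on each cell. Since $\Gamma_0$ acts trivially on $U_0$, we can split $U_0$ further into orthogonal invariant lines. We omit zero summands.

A quadratic form with a different eigenvalue on each summand is Morse–Bott on $\mathbb P(U)$, and its critical manifolds are the projective spaces of the summands. By Lemma 1, we only need an invariant Morse function on each of these. We write the functions on unit vectors $x$.

1. A line in $U_0$ gives a single point, so nothing has to be chosen.

2. On $\mathbb R^Z$ we take $\sum_ix_i^4$. Its critical points have $l$ entries $\pm l^{-1/2}$ and are zero otherwise. The Hessian on the sphere has eigenvalue $8/l$ within the support and $-4/l$ outside it. The function is therefore Morse, it has $|Z|$ critical orbits, and only the coordinate axes are local maxima.

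3. On $U_{\mathcal O}$ we take
$$
\psi(x)=\sum\log\big(\varepsilon+(x_i-x_l)^2\big),\tag{7}
$$
where the sum runs over all pairs $i<l$ in a common cell of $\mathcal O$.

A *face* is the set of unit vectors in $U_{\mathcal O}$ with a prescribed ordering of the coordinates in each cell, including prescribed ties.

**Lemma 2** (appendix A). *For small $\varepsilon>0$, the function (7) is Morse on the unit sphere of $U_{\mathcal O}$ and has at most one critical point in each face.*

After $m$ steps, we pull the function back to $O(m)$. The result is a Morse function $f$ which is invariant under $\mathcal D_m\times\mathcal B_m$. A local maximum requires a local maximum in every step. As long as the previous rows are coordinate axes, we have $U=\mathbb R^Z$, so the next row is a coordinate axis as well. The local maxima of $f$ are thus exactly the signed permutation matrices, and $J(W,C)=f(V^TW)$ is admissible at every $C$.

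### 6.3 Number of Its Fixed Points

A single step can create exponentially many critical orbits above one point, so a step-by-step bound is too weak. However, such a step splits cells or breaks the symmetry between them, and this can only happen a limited number of times. We account for both effects with the weight
$$
w(y)=\rho^{\,\omega(y)}\prod_{\text{cells }c}\frac{\rho}{|c|^2},\qquad\rho=2^{-9},
$$
where $\omega(y)$ is the number of $\Gamma$-orbits of cells. We call the critical orbits in $Y_{j+1}$ above the orbit of $y$ its *children*, and we claim that
$$
\sum_{\text{children }y'}w(y')\le(m-j)\,w(y).\tag{8}
$$

The stabilizer of a child is contained in $\Gamma$. A child from $U_0$ has the same cells as $y$, and a child from $\mathbb R^Z$ has one additional cell. Each of these at most $\dim U_0+|Z|$ children has weight at most $w(y)$. Since $\dim U=m-j$, it remains by (6) to show that the children from one space $U_{\mathcal O}$ have total weight at most $w(y)$.

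The new row $x$ splits each cell of $\mathcal O$ into the level sets of $x$. By Lemma 2, the critical point $x$ is determined up to $\Gamma_0$ by the ordered sizes of these level sets in each cell. Splitting a cell of size $s$ into parts $s_0,\dots,s_d$ multiplies the product in $w$ by $\rho^ds^2/\prod_is_i^2$. We have
$$
\sum_{i=1}^{s-1}\frac{s^2}{i^2(s-i)^2}=\sum_{i=1}^{s-1}\Big(\frac1i+\frac1{s-i}\Big)^2\le4\sum_{i\ge1}\frac1{i^2}<7.
$$
By induction, the factors for all splittings into $d+1$ parts sum to at most $(7\rho)^d$. The sum over all proper splittings of one cell is at most $7\rho/(1-7\rho)\le8\rho$.

Let $T\subset\mathcal O$ be the nonempty set of cells which are split. Suppose that its stabilizer in $\mathbb F_2^k$ has order $2^a$ and index $2^b$. Then:

- there are at most $4\cdot2^{ab}$ subgroups of this order;
- $T$ is a union of cosets, so there are at most $2^{2^b}$ choices of $T$ per subgroup, and $|T|\ge2^a$;
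- the stabilizer of the child preserves $T$, so it has at least $2^b$ orbits on $\mathcal O$, and $\omega$ grows by at least $2^b-1$.

Using $ab\le2^a+2^b$, we see that the total weight of these children, divided by $w(y)$, is at most
$$
\sum_{a,b\ge0}4\cdot2^{ab}\,2^{2^b}(8\rho)^{2^a}\rho^{2^b-1}
\le16\sum_{a\ge0}(16\rho)^{2^a}\sum_{b\ge0}(4\rho)^{2^b-1}
\le16\cdot\frac1{31}\cdot\frac{128}{127}<1.
$$
This proves (8).

The point $Y_0$ has weight one, so the critical orbits in $Y_m$ have total weight at most $m!$. Each of them has $m$ cells of size one and thus weight at least $\rho^{2m}$. Each also corresponds to at most $2^m$ classes in $O(m)$. Together with section 6.1, we obtain in case (a)
$$
\binom nm h_m\le N\le2^{19m}\binom nm m!.
$$

For the last statement of Theorem 2, enlarge the given compact set of covariance matrices so that it is invariant under $O(n)$. Approximate $J$ in the $C^2$ norm by a polynomial in $(W,C)$, and average this polynomial over $O(n)\times\mathcal B_m$. For a sufficiently close approximation, each critical point is replaced by exactly one nearby nondegenerate critical point of the same index, and no others appear. The local maxima do not move, because they are Walsh frames and remain critical by Theorem 1. This completes cases (a) and (b).

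### 6.4 General Objective Functions

Without symmetry (O), critical points can be cancelled against each other much more freely. We control the cancellation by homology with local coefficients. The following lemma is in the spirit of Swan (1965) and Sharko (1993).

**Lemma 3** (appendix B). *Let $X$ be a closed connected smooth manifold of dimension $d\ge10$ with $\pi_2(X)=0$. Let $\pi=\pi_1(X)$ be finite, with a presentation by at most $s\ge2$ generators and at most $s$ relations. Suppose that*
$$
\dim H_*(X;M)\le b\dim M
$$
*for every prime $p$ and every simple $\mathbb F_p\pi$-module $M$. Then $X$ has a Morse function with a single local maximum and at most $(d+1)(5b+2s)$ critical points.*

Let $\mathcal G$ be $\mathcal B_m$ or $\mathcal S_m$, and let $X=O(m)/\mathcal G$. This manifold is connected, so it has a Morse function with a single local maximum. The cases $m<5$ therefore only affect the constant $K$, and we assume $m\ge5$.

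We have $X=\mathrm{Spin}(m)/\pi$, where $\pi$ is a central extension of $\mathcal G\cap SO(m)$ by a group of order two. Hence $d=m(m-1)/2\ge10$ and $\pi_2(X)=0$. The Coxeter presentation of $\mathcal G$ has $O(m^2)$ generators and relations. Passing to a subgroup of index two and to the central extension preserves this order, so $s=O(m^2)$.

To estimate $b$, we fix a prime $p$ and put $t=e^{-1/m}$ and $u=1/(1-t)\le2m$. For a finite group $\Gamma$, we define
$$
\beta(\Gamma)=\sup_M\frac1{\dim M}\sum_{q\ge0}t^q\dim H_q(\Gamma;M),
$$
where $M$ runs through the nonzero finite-dimensional $\mathbb F_p\Gamma$-modules.

**Lemma 4** (appendix C). *For every prime $p$,*
$$
\beta(\mathcal B_m)\le(2e)^m(4m)^{m/2},\qquad\beta(\mathcal S_m)\le(2e)^m(4m)^{m/4},\qquad\beta(\pi)\le4m\,\beta(\mathcal G).
$$

The group $SO(m)$ has a cell structure with $2^{m-1}$ cells (Hatcher, 2002, section 3.D), so $\dim H_*(\mathrm{Spin}(m);\mathbb F_p)\le2^m$. The group $\pi$ acts trivially on this homology, since it acts by translations of a connected group. The spectral sequence of the covering $\mathrm{Spin}(m)\to X$ gives
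$$
\dim H_*(X;M)\le2^m\sum_{q\le d}\dim H_q(\pi;M)\le2^m\,t^{-d}\,\beta(\pi)\dim M.
$$
Since $t^{-d}\le e^{m/2}$, we can take $b=(m!)^{1/2}e^{O(m)}$ for $\mathcal B_m$ and $b=(m!)^{1/4}e^{O(m)}$ for $\mathcal S_m$.

We apply Lemma 3, move the single maximum to the class of $V$ by a left translation, and pull the function back to $O(m)$. With section 6.1, this gives the upper bounds in (c) and (d) and completes the proof of Theorem 2. ∎

## 7 Discussion

Theorem 1 divides the fixed points of "N2S" and "M2S" into two kinds. The Walsh frames survive every penalty term which keeps the three symmetries. Any other point can be avoided even by an admissible objective function: it suffices to add a suitable small multiple of (4) to the function from section 6. For example, every normalized Hadamard matrix gives a fixed point of "N2S". Those of order 12 are removable, while the Sylvester matrices of order 8 and 16 are not.

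The derivation of (3) does not use tangency. It applies to every map $(W,C)\mapsto W'$ with the three symmetries, such as the result of any number of discrete steps with or without back-projection. Starting from a Walsh frame, all units of a block then keep identical squared projections onto each eigenvector. They can never become distinct eigenvectors. Leaving the Stiefel manifold therefore does not remove the obstruction.

The lower bounds in (a) and (b) do not use admissibility, whereas those in (c) and (d) use nondegeneracy. The constructions for (c) and (d) refer to one fixed $C$, and we do not claim that they vary continuously with $C$. We have not determined the exponential factors in Theorem 2, nor case (d) for $m<n$. All constructions are existence results, with no bound on the degree or on the convergence speed of the resulting rules.

## 8 Conclusion

The undesired fixed points of fully symmetric PCA rules on the Stiefel manifold cannot be removed by a better objective function with the same symmetries. For sign-symmetric, coordinate-free rules, the unavoidable fixed points are exactly the Walsh frames. A rule which converges to the principal eigenvectors from almost every starting point attains their number up to a factor $e^{O(m)}$. For Morse objective functions and $m=n$, dropping the coordinate symmetry and then the sign symmetry lowers the power of $m!$ from $1$ to $1/2$ and then to $1/4$.

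## References

- A. Ayzenberg and K. Sorokin (2022). Topological approach to diagonalization algorithms. arXiv:2204.06111.
- H. Bass (1964). K-theory and stable algebra. *Publ. Math. IHÉS* 22.
- P. Blagojević and R. Karasev (2012). The Schwarz genus of the Stiefel manifold and counting geometric configurations. arXiv:1211.5003.
- R. W. Brockett (1991). Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.* 146.
- K. S. Brown (1982). *Cohomology of Groups*. Springer.
- E. E. Floyd (1952). On periodic maps and the Euler characteristics of associated spaces. *Trans. Amer. Math. Soc.* 72.
- L. Guerra and S. Jana (2023). Cohomology of complete unordered flag manifolds. arXiv:2309.00429.
- L. Guerra, S. Jana and A. Maiti (2023). The mod-2 cohomology groups of low-dimensional unordered flag manifolds and Auerbach bases. arXiv:2304.12990.
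- A. Hatcher (2002). *Algebraic Topology*. Cambridge University Press.
- M. Kervaire (1965). Le théorème de Barden–Mazur–Stallings. *Comment. Math. Helv.* 40.
- L. Michel (1971). Points critiques des fonctions invariantes sur une G-variété. *C. R. Acad. Sci. Paris* 272.
- R. Möller (2020a). Derivation of symmetric PCA learning rules from a novel objective function. arXiv:2005.11689.
- R. Möller (2020b). Improved convergence speed of fully symmetric learning rules for principal component analysis. arXiv:2007.09426.
- M. Nakaoka (1961). Homology of the infinite symmetric group. *Ann. of Math.* 73.
- R. S. Palais (1979). The principle of symmetric criticality. *Comm. Math. Phys.* 69.
- V. V. Sharko (1993). *Functions on Manifolds: Algebraic and Topological Aspects*. American Mathematical Society.
- R. G. Swan (1965). Minimal resolutions for finite groups. *Topology* 4.
- C. T. C. Wall (1971). Geometrical connectivity I. *J. London Math. Soc.* (2) 3.
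- A. Weber and M. Wojciechowski (2016). On the Pełczyński conjecture on Auerbach bases. arXiv:1608.00495.
- L. Xu (1993). Least mean square error reconstruction principle for self-organizing neural-nets. *Neural Networks* 6.

## A Critical Points of the Logarithmic Function

We prove Lemma 2. Consider a sequence $\varepsilon\to0$ and critical points $x^\varepsilon$ converging to some $x^0$. Let $U'\subset U_{\mathcal O}$ be the subspace defined by the ties within cells which hold at $x^0$. Write $x=x'+z$ with $x'\in U'$ and $z\perp U'$. Split $\psi=\psi_0+\psi_1$, where $\psi_0$ contains the pairs tied at $x^0$, and write $\delta=x_i-x_l$ for the difference of a pair.

We differentiate along the tangent vector $z-\|z\|^2x$. For the pairs in $\psi_0$, the sum $\sum\delta^2$ is comparable to $\|z\|^2$. Near $x^0$, the derivative of $\psi_0$ is therefore
$$
(1-\|z\|^2)\sum\frac{2\delta^2}{\varepsilon+\delta^2}\ \ge\ \frac{c\,\|z\|^2}{\varepsilon+\|z\|^2}
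$$
with $c>0$ independent of $\varepsilon$.

The first and second derivatives of $\psi_1$ are bounded near $x^0$, uniformly in $\varepsilon$. This function is invariant under the permutations within cells which fix $x^0$. Their fixed space is $U'$, so the gradient of $\psi_1$ at $x'$ lies in $U'$. The derivative of $\psi_1$ along our tangent vector is thus $O(\|z\|^2)$. Since the two derivatives sum to zero at $x^\varepsilon$, we must have $z=0$ for small $\varepsilon$. Hence $x^\varepsilon$ lies in the face of $x^0$.

On this face, $\psi_0$ is constant, and $\psi_1$ converges to $\sum\log\delta^2$ in $C^2$ near $x^0$. Let $\nu$ be the number of terms in this sum. The critical points of the limit on the face are the critical points of
$$
\sum\log\delta^2-\nu\|x\|^2
$$
on the convex cone over the face. This function has a negative definite Hessian. So $x^0$ is the only critical point of the limit on the face, and it is nondegenerate. For small $\varepsilon$, the restriction of $\psi$ to the face has a unique critical point near $x^0$, with a uniformly nondegenerate Hessian. In the normal directions, $\psi_0$ adds a positive definite block of order $1/\varepsilon$, while all other entries stay bounded. The full Hessian is therefore nondegenerate.

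If Lemma 2 failed, compactness would give a convergent sequence of degenerate critical points, or two convergent sequences of distinct critical points in one face. Both have just been excluded. ∎

## B Cancellation of Critical Points

We prove Lemma 3. Let $R=\mathbb Z\pi$. A vector in a free $R$-module is *unimodular* if some linear functional maps it to $1$. We use three classical facts.

1. If a $d$-dimensional cobordism is $r$-connected relative to one end, with $r\le d-4$, then its handles of index $i\le r$ can successively be removed, at the cost of new handles of index $i+2$ (Wall, 1971).
2. For $c\ge3$, the group generated by the elementary matrices acts transitively on the unimodular vectors of $R^c$, since $R$ has stable rank at most two (Bass, 1964).
3. Suppose that a connected cobordism with fundamental group $\pi$ has only handles of indices $3,\dots,d-3$. Then elementary changes of basis in its chain complex over $R$ are realized by handle slides. If the boundary of one basis element is a basis element, the two handles can be cancelled (Kervaire, 1965).

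### B.1 An Algebraic Step

Let $\partial:R^{c'}\to R^c$ be a map of right modules with $\operatorname{rank}(\partial\otimes M)\ge2\dim M$ for all primes $p$ and all simple $\mathbb F_p\pi$-modules $M$. We show that $\partial v$ is unimodular for some $v$.

Let $R_p$ be the quotient of $\mathbb F_p\pi$ by its radical. We call a tuple of $j$ vectors in $R^c$ *good at $p$* if the corresponding map $R_p^j\to R_p^c$ is injective, and hence split. Let $Q$ be the cokernel of the dual of the map $R^j\to R^c$. By Nakayama's lemma, the tuple is good at $p$ if and only if $Q/pQ=0$. Since $Q$ is a finitely generated abelian group, a tuple which is good at one prime is good at all but finitely many. A single vector which is good at all primes is unimodular.

The ring $R_p$ is a product of matrix algebras over finite fields. The rank assumption says that the image of $\partial$ over $R_p$ contains a free module of rank two. So we can choose $v_1,v_2$ such that $(\partial v_1,\partial v_2)$ is good at $2$.

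Let $\Sigma$ be the finite set of primes at which $\partial v_1$ is not good; it does not contain $2$. By the Chinese remainder theorem, we can change $v_2$, keeping it fixed modulo $2$, so that $\partial v_2$ is good at all primes in $\Sigma$. Let $\Sigma'\supset\Sigma$ be the finite set of primes at which the new pair is not good, and put
$$
v=\Big(\prod_{p\in\Sigma}p\Big)v_1+\Big(\prod_{p\in\Sigma'\setminus\Sigma}p\Big)v_2 .
$$
Modulo $p\in\Sigma$, this is a nonzero multiple of $v_2$. Modulo $p\in\Sigma'\setminus\Sigma$, it is a nonzero multiple of $v_1$. At all other primes, the pair is good and the coefficients are nonzero. Thus $\partial v$ is good at every prime.

### B.2 Handle Decomposition

By general position, we can embed two disjoint copies of the presentation 2-complex in $X$, each inducing an isomorphism of fundamental groups. Their regular neighborhoods $N_0$ and $N_1$ have one handle of index $0$ and at most $s$ handles of each of the indices $1$ and $2$.

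Let $X'$ be the cobordism between $\partial N_0$ and $\partial N_1$. Again by general position, both ends and $X'$ have fundamental group $\pi$, and $\pi_2(X')=0$. So $X'$ is 2-connected relative to either end. Applying fact 1 from both ends gives a decomposition of $X'$ with indices $3,\dots,d-3$. We choose such a decomposition with the fewest handles. Together with $N_0$ and the reversed $N_1$, it gives a Morse function on $X$ with a single local maximum.

Let $c_q$ be the number of handles of index $q$, and let $\partial_q:R^{c_q}\to R^{c_{q-1}}$ be the boundary map. For a simple module $M$, put
$$
r_q(M)=\frac{\operatorname{rank}(\partial_q\otimes M)}{\dim M},\qquad b_q(M)=\frac{\dim H_q(X;M)}{\dim M}.
$$
Then
$$
c_q=r_q(M)+r_{q+1}(M)+b_q(M).\tag{9}
$$

For every $q$, some simple module satisfies $r_q(M)\le s$. For $q\le3$ and $q\ge d-2$, this follows from $r_q(M)\le\min(c_{q-1},c_q)$. Suppose that it fails for another $q$. Then $c_{q-1},c_q\ge3$, and section B.1 gives a vector $v$ such that $\partial_qv$, and hence also $v$, is unimodular. By facts 2 and 3, we can make both vectors basis elements and cancel two handles. This contradicts minimality.

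The alternating sum of (9) gives
$$
r_q(M)=\sum_{i<q}(-1)^{q-1-i}\big(c_i-b_i(M)\big).
$$
So $r_q$ differs by at most $2b$ between any two simple modules, also in different characteristics. Hence $r_q(M)\le2b+s$ for all $q$ and $M$, and (9) gives $c_q\le5b+2s$. ∎

## C Homology of the Symmetry Groups

We prove Lemma 4. The following properties come from standard tools of group homology (Brown, 1982).

1. The supremum defining $\beta$ can be restricted to simple modules (long exact sequence).
2. For a normal subgroup $\Gamma'$, we have $\beta(\Gamma)\le\beta(\Gamma')\beta(\Gamma/\Gamma')$ (Hochschild–Serre spectral sequence).
3. If the index of a subgroup $\Gamma'$ is prime to $p$, then $\beta(\Gamma)\le\beta(\Gamma')$ (transfer).
4. For every subgroup, $\beta(\Gamma')\le[\Gamma:\Gamma']\,\beta(\Gamma)$ (Shapiro's lemma).

A group of prime order has $\beta\le u$. Properties 2 and 4 thus give $\beta(\pi)\le2u\,\beta(\mathcal G)\le4m\,\beta(\mathcal G)$. For the other two bounds, we treat wreath products following Nakaoka (1961).

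*Step 1: products of symmetric groups.* Let $P_1=\mathbb Z/p$ and $P_{k+1}=P_k\wr\mathbb Z/p$, and put $\beta_k=\beta(P_k)$. The only simple module of a $p$-group is $\mathbb F_p$. The spectral sequence for $P_{k+1}$ starts from $H_*(\mathbb Z/p;H_*(P_k;\mathbb F_p)^{\otimes p})$. The basis tensors with $p$ equal factors span trivial modules and contribute at most $u\beta_k$. The others span free modules and contribute at most $\beta_k^p$. From $\beta_1=u$ and $\beta_{k+1}\le\beta_k^p+u\beta_k$, induction gives
$$
\beta_k\le\tfrac12(2u)^{p^{k-1}}.
$$
Let $Y$ be a product of symmetric groups on $r$ letters in total. A Sylow $p$-subgroup of $Y$ is a product of groups $P_k$ with $\sum p^k\le r$. By properties 2 and 3,
$$
\beta(Y)\le(2u)^{r/p}\le(4m)^{r/2}.\tag{10}
$$

*Step 2: the groups $\mathbb Z/p\wr\mathcal S_r$ with $r\le m$.* The normal $p$-subgroup $(\mathbb Z/p)^r$ acts trivially on every simple module. Its homology has a basis indexed by the degree vectors in $\mathbb N_0^r$, which $\mathcal S_r$ permutes up to signs. The orbits correspond to the partitions $\mu$ with at most $r$ parts. Each orbit spans a module in degree $|\mu|$ which is induced from a one-dimensional module of a group $Y$ as in step 1. The spectral sequence, Shapiro's lemma, and (10) give
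$$
\beta(\mathbb Z/p\wr\mathcal S_r)\le(4m)^{r/2}\sum_\mu t^{|\mu|}=(4m)^{r/2}\prod_{i=1}^r\frac1{1-t^i}\le(4m)^{r/2}(2e)^m.\tag{11}
$$
In the last step we used $1-t^i\ge i/(2m)$ for $i\le m$, and $m^m/m!\le e^m$.

*Step 3: conclusion.* The group $\mathcal S_m$ contains $\mathbb Z/p\wr\mathcal S_{\lfloor m/p\rfloor}$ with index prime to $p$. Inequality (11) with $r\le m/2$ gives the bound for $\mathcal S_m$. For $p=2$, the bound for $\mathcal B_m=\mathbb Z/2\wr\mathcal S_m$ is (11) with $r=m$. For odd $p$, property 3 gives $\beta(\mathcal B_m)\le\beta(\mathcal S_m)$. ∎
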